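# The Capacity of Self-Reinforcement: How Many Problems Label-Free RL Can Train On Without Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-free reinforcement learning sharpens a model using only its own sampled answers, and on large training sets it collapses. Existing theory locates this collapse for majority voting under a fixed coupling between problems. We ask whether another reward can avoid it, and we determine the critical dataset size of the best one.

Let each visit to a problem use $K=2n+1$ rollouts, and let the base model give its preferred answers odds of at least $e^a$. Consider all rewards computed from the sampled answers, with any batch-level terms and any schedule, but with no record of individual problems. The largest training set on which such a reward's mean dynamics is safe for every regular network, including networks that learn features, has size $(2+o(1))\cosh^2(na/2)$. Below this size, a Chebyshev barrier sharpens every problem and changes no answer. Above it, a single network makes every reward that works on independent problems reverse all its answers but at most one.

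Majority voting is safe for at most $(1+e^a)/2$ problems, whatever $K$ is. For rewards that only favor confidence, the optimal exponent already appears for a fixed kernel with one shared direction. A fixed reward attains it under stochastic gradient descent, with any number of candidate answers.

## 1 Introduction

Reinforcement learning with verifiable rewards needs a reference answer for each training problem. Its label-free variants replace that answer by a signal from the model itself, usually the majority of $K$ rollouts (Zuo et al., 2025). They raise accuracy for a while and then lose it, sometimes ending with one answer for all problems (Shafayat et al., 2025). The failure depends on scale: He et al. (2026) report stable training with up to 128 problems and reward hacking from 512 on.

Ding (2026) explains this dependence as a collective instability. In a model with one shared parameter, he derives a critical number of problems for majority voting, and he proposes a bonus that damps the shared mode. His Transformer experiments expose two gaps. The initial kernel does not give a reliable stability boundary, since even confident networks collapse. And when the bonus damps one collective mode, another replaces it.

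These gaps leave a basic question open. Is a critical dataset size a defect of particular rewards, or a limit on all of them?

**This paper.** We show that it is a limit on all rewards that treat problems anonymously, and we compute it. A group of $K$ rollouts can express only a polynomial of degree $K$ in the answer probability. Such a polynomial can raise a barrier at the tie between two answers, but the barrier has finite height, and enough other problems can push any one problem over it. Our contributions are:

- **An exact critical size.** The best reward has $N_c\simeq2\cosh^2(na/2)$. The threshold is the same whether safety means keeping all answers or keeping only two (Theorem 1).
- **The price of existing rewards.** A fixed sharpening loss $\ell$ has critical size $\ell(0)/\ell(a)$, which is bounded in $K$ for majority voting (Proposition 1). Using answers pooled across problems, as the marginal-entropy bonus does, improves the optimum by a factor of exactly two in the limit.
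- **A fixed kernel suffices.** At $N=O(n^5e^{na})$, one identity-plus-rank-one kernel defeats every reward that only favors confidence (Theorem 2).
- **Typical base models.** The impossibility needs no tuning of the initial logits. If the base model has undecided problems, it holds once $N$ is of order $K^4$ (Theorem 3).
- **A remedy for all collective modes.** One fixed reward needs only $K\approx(2/a)\ln N$ rollouts, under constant-step stochastic gradient descent (SGD) and for all time (Theorem 4).

Section 3 describes what a reward can do on one problem, and Section 4 derives the critical size. Section 5 treats sampling noise and conditioning, and Section 6 discusses the consequences. All proofs are in Appendix A.

## 2 Related Work

**Collapse of label-free RL.** Huang et al. (2025) and He et al. (2026) describe intrinsic rewards as sharpening the base distribution. Hwang and Hwang (2026) find exploration thresholds for one problem, and Hwang et al. (2026) predict from the kernel which answer one problem locks into. Closest to us, Ding (2026) couples many problems and obtains a threshold by linear stability analysis. These results concern specific rewards. We know of no earlier bound on the dataset size that holds over all rewards.

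**Remedies.** Besides the marginal-entropy bonus, proposals include masking the answer tokens (Ye et al., 2026) and caching earlier answers for each prompt (Wang et al., 2026). The last two use information beyond anonymous votes. Our results show that some such information is necessary at scale.

**Polynomials and moments.** That group advantages optimize Bernstein polynomials is due to Davis and Recht (2025); see also Mohri et al. (2026). That pooled groups reveal $K$ moments underlies Tian et al. (2017). Pairing a Chebyshev construction with a moment-matching converse is a standard method in estimation (Wu and Yang, 2019), and our extremal weights come from Hoel and Levine (1964). Level sets of power sums were studied by Arnold (1986) and Kostov (1989). Our converse rests on finding the size at which such a level set first connects different answer patterns.

## 3 Single-Problem Rewards

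**Policy and statistics.** A problem has answers $\pm$, logit $z$ and $p=\pi(+)=\sigma(z)$. We write $x=2p-1=\tanh(z/2)$ and take $K=2n+1\ge3$.

Each step draws problems independently and uniformly from the $N$ training problems and samples $K$ answers for each. It then follows the average of $A\,\nabla\log\pi(y)$ over the rollouts. The advantage $A$ may be any function of the answers sampled so far, but it does not see which problems produced them.

The law of one group is determined by the *statistics*
$$m_k=\sum_{i=1}^Nx_i^k,\qquad k=1,\dots,K.$$
For a rollout on problem $i$,
$$\mathbb E[A\,\nabla\log\pi(y)]=\big(\mathbb E[A\mid y=+]-\mathbb E[A\mid y=-]\big)\nabla p_i .$$
The bracket is a polynomial of degree at most $K-1$ in $p_i$, with coefficients determined by the past and by $m$. The mean update therefore descends $\sum_i\ell(z_i)$ for a *loss* $\ell$ that is a polynomial of degree at most $K$ in $p$.

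Every such loss occurs. Write $\ell=\sum_kc_k\binom Kkp^k(1-p)^{K-k}$, and give each rollout the advantage $-Kc_k$ when its group has $k$ answers $+$.

**Rules.** An *anonymous rule* chooses such a loss $\ell_t$ at each time $t$ as a function of the history of $m$. It may know $N$, $K$ and $a$. This class includes majority voting with any of the usual advantage normalizations, the full-batch marginal-entropy bonus, and all schedules of these.

A rule is *label-blind* if it uses only which rollouts within a group agree. Its losses are then even in $z$, and it sees only $m_2,m_4,\dots,m_{2n}$.

A *sharpening loss* is a smooth even function with drift $F=-\ell'>0$ for $z>0$ and $\ell(\infty)=0$.

**The Chebyshev coordinate.** Fix a confidence $a>0$ and put
$$q(z)=\frac{2\cosh^2(a/2)}{\cosh^2(z/2)}-1 .$$
Confident logits $|z|\ge a$ correspond to $q\in(-1,1]$. The tie $z=0$ corresponds to $q=\tau:=\cosh a$. Even polynomial losses are exactly the polynomials of degree at most $n$ in $q$.

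With $T_n$ the Chebyshev polynomial, we use
$$\ell_\star=\tfrac12\big(1+T_n(q)\big),\qquad \ell_{\rm C}=T_n(q)-T_n(-1)+2n^2(1+q). \tag{1}$$
The barrier $\ell_\star$ lies in $[0,1]$ on confident problems. As $|z|$ decreases from $a$ to $0$, it increases to
$$N_\star=\cosh^2(na/2).$$
The loss $\ell_{\rm C}$ adds a multiple of $p(1-p)$, which is the majority-vote loss for three rollouts. Since $|T_n'|\le n^2$ on $[-1,1]$, it is a sharpening loss, with $\ell_{\rm C}(a)\le6n^2$ and $\ell_{\rm C}(0)\ge\cosh(na)$.

## 4 Collective Theory

### 4.1 Networks and success

A network is a map $\theta\mapsto z(\theta)\in\mathbb R^N$. We call it *regular* if it is $C^2$ with bounded first and second derivatives, and its kernel $\mathbf K_{ij}=\nabla z_i\cdot\nabla z_j$ is bounded below by $k_0\mathbf I$ for some $k_0>0$. The kernel may change arbitrarily within these bounds. The network $z=\theta$ describes *independent problems*.

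As in Ding (2026), we first study the mean-field equations, here in rescaled time:
$$\dot\theta=-\nabla_\theta\sum_i\ell_t\big(z_i(\theta)\big),\qquad\text{so that}\qquad \dot z=\mathbf K\,F_t(z). \tag{2}$$

The *base* is the vector $z^0$ of initial logits, with answers $s_i=\operatorname{sign}z_i^0$. It is *$a$-confident* if all $|z^0_i|\ge a$. A rule *ends at* $s'\in\{\pm\}^N$ if (2) has a solution for all time and every solution has $s_i'z_i\to\infty$ for all $i$. It *succeeds* if it ends at $s$.

Success is the intended outcome of sharpening: a single sample becomes as accurate as an unlimited majority vote of the base model.

### 4.2 The critical size of a fixed reward

**Proposition 1 (Fixed rewards).** *Let $\ell$ be a sharpening loss.*

*(a) If $N\ell(a)<\ell(0)$, it succeeds on every regular network from every $a$-confident base.*

*(b) If $N\ell(a)>\ell(0)$ and all $|z_i^0|=a$, then for every $s'$ there is a regular network with this base on which it ends at $s'$.*

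A problem must pay $\ell(0)$ to reach the tie, and the population can supply at most $N\ell(a)$. The payment is returned after the crossing, so a population that can flip one answer can flip them all.

If $\ell$ is concave in $p$, then $\ell(a)\ge2(1-\sigma(a))\,\ell(0)$, and the critical size is at most $(1+e^a)/2$. This covers the answer entropy. It also covers majority voting with REINFORCE for every $K$. There $-d\ell/dp=\Pr[X>n]-\Pr[X<n]$ with $X\sim\mathrm{Bin}(2n,p)$, which increases with $p$.

### 4.3 The critical size of the best reward

**Theorem 1 (Critical dataset size).** *Let $\Delta=18n^2\ln(en)$. There is a constant $C_a$, depending only on $a$, such that the following hold.*

*(a) If $N<N_\star$, some label-blind rule succeeds on every regular network from every $a$-confident base.*

*(b) If $N\ge N_\star+\Delta$, there is an $a$-confident base, with any prescribed answers, that has the following property. For every $s'$ there is a regular network with this base on which every label-blind rule that succeeds on independent problems ends at $s'$.*

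*(c) If $N<(2-C_a/\sqrt n)N_\star$, some anonymous rule succeeds on every regular network from every $a$-confident base.*

*(d) If $N\ge2(N_\star+\Delta)$, there are an $a$-confident base and a regular network on which every anonymous rule that succeeds on independent problems ends with all answers reversed, except at most one.*

For fixed $a$ and large $K$, the critical size over all anonymous rules is therefore
$$\boxed{N_c\simeq2\cosh^2\frac{na}2\simeq\frac12\left(\frac{\sigma(a)}{1-\sigma(a)}\right)^{(K-1)/2}} \tag{3}$$
and it is half as large for label-blind rules. Choosing $s'=(+,\dots,+)$ in (b) gives the familiar collapse to one answer.

The rule in (a) is plain majority voting as long as $\sum_i\ell_\star(z_i)\le N$. Beyond that level it adds the barrier $\ell_\star$ with increasing weight. The rule in (c) also tracks the number of $+$ answers. Two problems must then cross the tie together, which doubles the cost.

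For the converse, we move one problem across the tie while the others make small adjustments that keep all statistics exactly constant. This path yields a *twin* of the independent-problem network, which no rule can tell from the original. The twin is only a reparametrization of it, so training the twin on labels with the logistic loss still converges to those labels.

| Reward | Critical size | At $\sigma(a)=0.9$, $K=17$ |
|---|---|---|
| Majority vote, entropy | $\le(1+e^a)/2$ | $\le5$ |
| Tie penalty $[p(1-p)]^n$ | $\cosh^{2n}(a/2)$ | $3.5\times10^3$ |
| Fixed loss $\ell_{\rm C}$ | $\ge\cosh(na)/(6n^2)$ | $\ge5.6\times10^4$ |
| Best label-blind rule | $\simeq N_\star$ | $1.1\times10^7$ |
| Best anonymous rule | $\simeq2N_\star$ | $\le2.2\times10^7$ |

*Table 1. Worst-case critical sizes over regular networks.*

### 4.4 One shared direction is enough

The twin network is nonlinear. We next show that the exponent in (3) is already present in the minimal model of Ding (2026), once the problems couple to the shared parameter with unequal strengths:
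$$z_i=u_i+\lambda_iv,\qquad\mathbf K=\mathbf I+\lambda\lambda^\top. \tag{4}$$

**Theorem 2 (Fixed kernel).** *For every even $N\ge C_an^5e^{na}$, there are couplings $0<\lambda_i\le N^5$ and an $a$-confident base with $N/2$ answers of each sign that have the following property. Let $\ell_t$ be any family of even losses of degree at most $K$ in $p$, with $F_t(z)\ge0$ for $z\ge0$. Then every solution of (2) and (4) either remains bounded, or has all logits positive from some time on.*

The losses may be chosen with full knowledge of the state. They either fail to sharpen the model or collapse it to the answer $+$.

The mechanism differs from a linear instability. The $-$ problems cross the tie in a queue, and those that have just crossed pay for those behind them. The $+$ problems need only start the queue and keep it moving. In this way problems flip even when they begin far outside Ding's unstable window.

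### 4.5 Typical base models

The bases above were chosen for the proofs. Random ones are no safer.

**Theorem 3 (Random bases).** *Let $a\ge0$ and $\epsilon>0$. Draw the $z_i^0$ independently from a density that is continuous and positive on $\{|z|\ge a\}$ and zero elsewhere. Suppose that $N\ge e^{(a+\epsilon)n}$ if $a>0$, and that $N\ge Cn^4$ if $a=0$, where $C$ depends on the density and on $\epsilon$.*

*With probability tending to one as $n\to\infty$, there is a set of at least $(1-\epsilon)N$ problems with the following property. For every permutation of this set, some regular network with base $z^0$ makes every anonymous rule that succeeds on independent problems end with the answers so permuted.*

Exponential capacity thus requires a gap around the tie. Without one, the capacity is at most polynomial in $K$.

## 5 Sampling Noise and Conditioning

### 5.1 A guarantee for SGD with many answers

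The rules of Theorem 1(a,c) read the statistics exactly. We now give a guarantee for the sampled algorithm, with a reward that uses only the current group.

Let each problem have $M$ answers with softmax probabilities $p_{iy}$ and $M-1$ free logits. Regularity refers to the map onto all $N(M-1)$ logits. Let $c_0,\dots,c_K$ be the Bernstein coefficients of $\ell_{\rm C}$ as a polynomial in $p$. Give every rollout in a group the advantage
$$A=-K\sum_yc_{k_y}, \tag{5}$$
where $k_y$ counts the answer $y$ in that group. Since $c_0=0$, only sampled answers enter.

**Theorem 4 (SGD).** *Suppose each problem $i$ has an answer $s_i$ of initial probability at least $\sigma(a)$. For every regular network there is $\eta_0>0$ such that the following holds for SGD with advantage (5), any batch size and any constant step $\eta\le\eta_0$. With probability at least*
$$1-\frac{48n^2N}{\cosh(na)},$$
*every $p_{i,s_i}$ stays above $\tfrac12$ forever and converges to one.*

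Failure probability $\delta$ therefore needs $K=(2/a+o(1))\ln(N/\delta)$ rollouts, independently of $M$. For small $a$, this is far below the order $a^{-2}\ln N$ needed to read off all $N$ majorities from one group each.

### 5.2 Beyond the critical size

Above $N_c$, a bound on the conditioning of the kernel still limits the damage. We return to binary answers and to (2).

**Proposition 2 (Conditioning).** *Let $\ell$ be a sharpening loss and $\gamma=\ell(a)/\ell(0)$. Suppose a fraction $\varepsilon$ of the problems start with $|z_i|<a$, and $\mathbf K$ has condition number at most $\kappa$ along the trajectory. For every $N$, the fraction of problems that ever reach the tie is at most*
$$\varepsilon+\frac{\sqrt\kappa-1}2\cdot\frac{\varepsilon+\gamma}{1-\gamma}.$$

For $\ell_{\rm C}$ and an $a$-confident base, this is $O(\sqrt\kappa\,n^2e^{-na})$. In Ding's model, $\kappa=1+\lambda^2N$.

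The proposition also covers bases with no gap. If the fraction of logits in $(-a,a)$ is $O(a)$, then $\ell_{\rm C}$ with $a=4\ln n/n$ changes a fraction $O(\sqrt\kappa\,\ln K/K)$ of the answers.

## 6 Discussion

**Why every anonymous reward has a critical size.** A rule sees the training set through $K$ statistics. For small $N$, the confident bases with different answers lie in different components of a level set of these statistics, up to the ordering within each answer, and a barrier can keep them apart. For large $N$ the components can merge. The answers can then change while everything the rule observes stays the same.

**Practical implications.**

1. *Spend rollouts on the tie.* Additional rollouts leave the worst-case size of majority voting bounded. They multiply that of a barrier reward by $e^a$ per pair.
2. *Pooled bonuses have limited reach.* No statistic of the pooled answers improves on the best label-blind rule by more than an asymptotic factor of two.
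3. *To scale at fixed $K$, identify the problems.* Suppose the rule also sees a fixed tag of each problem. The proof of Theorem 1(a,b) applies with one barrier per tag and a twin acting on one tag, so the threshold concerns the largest tag class. With one tag per problem, as in a cache, every $N$ is safe.

**Limitations.** Our critical sizes are worst cases over networks, and a particular network may be safe far beyond them. The networks that defeat the best rewards are ill-conditioned, as Proposition 2 requires. The base in Theorem 2 has some logits of order $N$.

The impossibility results concern the mean-field equations. They do not cover rewards that read the prompt, the reasoning or exact answer probabilities. Barrier rewards have large advantages, so $\eta_0$ may be small, and we have not tested them on language models. Finally, success preserves the base model's majority answers, including the wrong ones.

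**Conclusion.** The dataset-size threshold of label-free RL can be moved by reward design, from a constant to $\frac12e^{a(K-1)/2}$. No reward built from anonymous votes can move it further.

## A Derivations

We use three classical facts. The first two (Rivlin, 1990) concern a polynomial $Q$ of degree at most $d$ with $|Q|\le1$ on $[-1,1]$.

- *Markov's inequality:* $|Q'|\le d^2$ on $[-1,1]$.
- *Bernstein's inequality:* $|Q(w)|\le|w+\sqrt{w^2-1}|^d$ for complex $w$, using the branch of modulus at least one.
- *Trapezoidal rule* (Trefethen and Weideman, 2014, Theorem 5.1). Let $f$ be analytic on $|\operatorname{Im}w|<\beta$ and tend to zero uniformly at infinity there. Suppose $\int|f|\le V$ along each horizontal line of the strip. Then for real $s$,
$$\Big|h\sum_{j\in\mathbb Z}f(s+jh)-\int_{\mathbb R}f\Big|\le\frac{2V}{e^{2\pi\beta/h}-1}.$$

Constants $c_a,C_a>0$ depend only on $a$ and may change from line to line.

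### A.1 Barriers

Each rule in this subsection is the gradient flow of an energy $E\ge0$, which keeps any barrier terms bounded. Since $\int|\dot\theta|^2\le E(0)$, the flow exists for all time. Regularity gives
$$\dot E\le-k_0|\nabla_zE|^2. \tag{6}$$

**Proof of Proposition 1(a).** Take $E=\sum_i\ell(z_i)$. Then $\ell(z_i)\le E(0)<\ell(0)$, so all $|z_i|$ stay above some $b>0$, and no sign changes.

Whenever $E\ge\epsilon$, some $\ell(z_i)\ge\epsilon/N$. This $|z_i|$ lies in a fixed compact subset of $(0,\infty)$, on which $F$ is bounded below. By (6), $E\to0$, so all $|z_i|\to\infty$. ∎

**Proof of Theorem 1(a).** For $u<\beta$, let $\Psi_{\alpha,\beta}(u)=(u-\alpha)_+^3/(\beta-u)$. It is $C^2$ and nondecreasing, vanishes for $u\le\alpha$, and diverges at $\beta$. Let $\ell_0$ be the majority-vote loss, and set
$$S=\sum_i\ell_\star(z_i),\qquad E=\sum_i\ell_0(z_i)+\Psi_{N,N_\star}(S).$$
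The gradient flow of $E$ is the label-blind rule $\ell_t=\ell_0+\Psi'(S)\,\ell_\star$.

Initially $S\le N$. As $E$ does not increase, $S$ stays below some $S_1<N_\star$. Since $\ell_\star\ge0$ and $\ell_\star(0)=N_\star$, all $|z_i|$ stay above some $b\in(0,a)$.

If some $|z_i|<a$, both terms of $\partial_iE$ have the same sign, so $|\partial_iE|\ge\min_{[b,a]}|\ell_0'|>0$. Otherwise $S\le N$, the barrier and its derivative vanish, and the gradient bound in Proposition 1(a) applies. Hence $E\to0$. ∎

**Proof of Theorem 1(c).** We first build a polynomial that counts answers. Let $x_a=\tanh(a/2)$. Since $q=\tau-2x^2\cosh^2(a/2)$, the function $W(x)=T_n(q)$ is an even polynomial of degree $2n$. Put
$$I=\int_0^{x_a}W,\qquad \phi(x)=\frac1I\int_0^xW .$$
Then $\phi$ is odd, has degree $K$, and increases on $[0,x_a]$ from $0$ to $1$.

For $q>1$ we have $(\ln T_n)'(q)\le n/\sqrt{q^2-1}$. Hence $W\ge W(0)/2$ for $x\le c_a/\sqrt n$, which gives $I\ge c_aN_\star/\sqrt n$.

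On $[-1,1]$, $T_n$ has an antiderivative of size $O(1/n)$. For $x\in[x_a,1]$, the factor $|dx/dq|$ is monotone and at most $C_a$. The second mean value theorem therefore gives $|\int_{x_a}^xW|\le C_a/n$. So, with $d=C_a/\sqrt n$,
$$|\phi(x)-1|\le d/(2N_\star)\qquad(x_a\le x\le1). \tag{7}$$

All $2n$ roots of $W$ are real and lie outside $[-x_a,x_a]$, so $\ln W$ is concave on that interval. Thus $W(x+u)W(0)\le W(x)W(u)$ for $x,u\ge0$ with $x+u\le x_a$. Integrating over $u$ gives
$$0\le1-\phi(x)\le W(x)/W(0)\le\ell_\star/N_\star\qquad(0\le x\le x_a). \tag{8}$$

We show success for $N<(2-3d)N_\star$. If $d\ge\frac13$, this follows from (a). Otherwise, by (7), $\sum_is_i$ is the integer nearest to the initial value of $\sum_i\phi(x_i)$, so the rule knows it. Set
$$D=\sum_i\big(\phi(x_i)-s_i\big),\qquad E=\sum_i\ell_0(z_i)+\Psi_{N,(2-3d)N_\star}(S)+\Psi_{d,2d}(|D|).$$
Its gradient flow is an anonymous rule. Both barriers vanish initially, so $S\le S_1<(2-3d)N_\star$ and $|D|<2d$ throughout.

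Let $\delta_\pm$ be the sum of $1-\phi(|x_i|)$ over problems with $s_i=\pm$ and $|z_i|<a$. Until a sign changes, (7) and (8) give
$$|D+\delta_+-\delta_-|\le d,\qquad\delta_++\delta_-\le S/N_\star .$$
Hence $2\max(\delta_+,\delta_-)\le S_1/N_\star+3d<2$. A problem at the tie would contribute $1$ to one of these sums. So all $|z_i|$ stay above some $b\in(0,a)$.

If $D<-d$, then $\delta_+>0$, so some $z_i$ lies in $[b,a)$. All three terms of $\partial_iE$ are then nonpositive, and $|\partial_iE|\ge\min_{[b,a]}|\ell_0'|$. The case $D>d$ is symmetric. If $|D|\le d$, the argument of (a) applies. Hence $E\to0$. ∎

### A.2 Twin networks

Let $m:\mathbb R^N\to\mathbb R^r$ be smooth. A continuous path is *silent* if $m$ is constant along it and the Jacobian of $m$ has rank $r$ at each of its points.

**Lemma 1.** *Let $g$ be a signed permutation with $m\circ g=m$, and suppose a silent path joins $z^0$ to $gz^0$. Then there is a smooth diffeomorphism $\Theta$ of $\mathbb R^N$ with $\Theta(z^0)=z^0$ and $m\circ\Theta=m$, which equals $g$ outside a compact set.*

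*Proof.* We adapt the homogeneity lemma of Milnor (1965). Call two points equivalent if a compactly supported diffeomorphism preserving $m$ maps one to the other.

Near a point of full rank, choose coordinates $(m,u)$. Multiply a constant vector field in the $u$ directions by a cutoff function. The resulting flows preserve $m$ and carry the point to any nearby point of its level set.

The equivalence class is therefore locally constant along a silent path. So some such diffeomorphism $\Phi$ maps $gz^0$ to $z^0$. Take $\Theta=\Phi\circ g$. ∎

The *twin* $z=\Theta(\theta)$, started at $\theta=z^0$, is regular and has base $z^0$. Suppose a rule sees only $m$, and its total loss is an affine function of $m$. Then (2) involves the network only through $\theta\mapsto m(z(\theta))$, and this map is the same for the twin and for independent problems. The two networks therefore have the same solutions $\theta(t)$.

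If the rule succeeds on independent problems, $\theta(t)$ eventually leaves every compact set, and the twin's logits are then $g\theta(t)$. **On the twin, the rule ends at $gs$.**

The signed permutations $g$ preserving $m$ for which a silent path joins $z^0$ to $gz^0$ are closed under composition, because such a $g$ maps silent paths to silent paths. It suffices to construct paths for generators.

**Proof of Proposition 1(b).** Take $m=\sum_i\ell(z_i)$. Move one logit from $\pm a$ to $\mp a$; call its current value $z$. Give all others the common magnitude $b$ defined by
$$(N-1)\ell(b)=N\ell(a)-\ell(z).$$
The right side lies in $(0,(N-1)\ell(a)]$, so $b\ge a$ exists and is continuous in $z$. Since $F(b)>0$, the path is silent. It reverses one sign, and these reversals generate all sign patterns. ∎

### A.3 A silent path at the threshold

We work in the coordinates $q_i=q(z_i)$, which determine $|z_i|$ continuously. The label-blind statistics are equivalent to $\sum_iT_k(q_i)$ for $k=1,\dots,n$. The next lemma uses the passage from power sums to coefficients that is familiar from equal-weight quadrature.

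**Lemma 2.** *If $\beta\in\mathbb R^n$ satisfies $\sum_k|\beta_k|/k\le\frac13$, there are distinct $\rho_0,\dots,\rho_n\in(-1,1)$, continuous in $\beta$, with $\sum_jT_k(\rho_j)=\beta_k$ for $k=1,\dots,n$.*

*Proof.* Expand $\exp(-2\sum_{k\le n}\beta_kw^k/k)=\sum_ke_kw^k$. Then $e_0=1$ and $\sum_{k\ge1}|e_k|\le e^{2/3}-1<1$.

So $Q=\sum_{k=0}^ne_kT_{n+1-k}$ alternates in sign at the $n+2$ extremal points of $T_{n+1}$. It has $n+1$ simple roots $\rho_j\in(-1,1)$, which are continuous in $\beta$. Evaluating $2w^{n+1}Q\big((w+w^{-1})/2\big)$ in two ways gives
$$\sum_{k=0}^ne_k\big(w^k+w^{2n+2-k}\big)=\prod_j(1-2\rho_jw+w^2).$$
Take logarithms modulo $w^{n+1}$, and use $\ln(1-2\rho w+w^2)=-2\sum_kT_k(\rho)w^k/k$. ∎

**Proof of Theorem 1(b).**

*Weights.* Let $\chi_0,\dots,\chi_n$ be the Lagrange basis for the nodes $\xi_j=\cos(j\pi/n)$. On $[1,\infty)$, each $(-1)^j\chi_j$ is nonnegative and nondecreasing. Since $\sum_j\chi_j=1$ and $\sum_j(-1)^j\chi_j=T_n$,
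$$\sum_{j\text{ even}}\chi_j(\tau)=\tfrac12\big(1+T_n(\tau)\big)=N_\star .$$
Move $\xi_n$ slightly above $-1$, so that it corresponds to a finite logit, and recompute the basis. The sign and monotonicity properties persist, and the sum stays below $N_\star+1$.

*The base.* We use four kinds of problems, with arbitrary signs.

- One *mover* sits at $q=1$.
- The *stock* has $\bar\nu_j=\lceil\chi_j(\tau)\rceil$ problems at $\xi_j$ for even $j$, and $\bar\nu_j=0$ for odd $j$.
- The *reservoir* has $R=\lceil6n\ln(en)\rceil$ copies of the points of Lemma 2 at $\beta=0$.
- Any remaining problems stay at $q=0$.

All are $a$-confident. The first three kinds number at most $1+(N_\star+2+n/2)+(n+1)R\le N_\star+\Delta$.

Suppose the mover and stock change the $k$-th statistic by $\epsilon_k$, with all $|\epsilon_k|\le2n$. The reservoir cancels these changes by taking $\beta_k=-\epsilon_k/R$, which Lemma 2 allows. It always contains $n+1$ distinct points with $z\neq0$. As $T_1',\dots,T_n'$ span the polynomials of degree below $n$, the Jacobian has rank $n$. The resulting path is therefore silent.

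*Moving to the tie.* As the mover travels through $q\in[1,\tau]$, define
$$\nu_j(q)=\bar\nu_j+\mathbf 1_{j=0}-\chi_j(q).$$
These masses are nonnegative, have constant sum $\sum_j\bar\nu_j$, and equal $\bar\nu_j$ at $q=1$. Lagrange interpolation shows that
$$T_k(q)+\sum_j\nu_j(q)\,T_k(\xi_j)$$
is independent of $q$ for $k\le n$.

To realize fractional masses, form the step function that takes the value $\xi_j$ on consecutive intervals of lengths $\nu_0,\dots,\nu_n$. Place the $l$-th stock problem at the average of this function over $[l-1,l]$. These positions are continuous in $q$ and lie in $[\xi_n,1]$.

At most $n$ of the unit intervals contain a jump in their interior, and each of those causes an error of at most $2$. So $|\epsilon_k|\le2n$, and the mover reaches the tie silently.

*Exchanging roles.* Starting again from the base, hold the stock fixed and lower the mover from $1$ towards $-1$. Then $|\epsilon_k|\le2$, and the reservoir stays in a compact subset of $(-1,1)$.

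By continuity, the mover meets the $q$-coordinate of any given problem $i$. At that moment, exchange their roles and retrace the path. Problem $i$ is now the mover. Send it to the tie, and then retrace everything with the sign of $z_i$ reversed.

This silent path reverses the sign of problem $i$ alone. Such reversals generate all sign patterns, and Appendix A.2 completes the proof. ∎

**Proof of Theorem 1(d).** The construction above applies to $\lfloor N/2\rfloor$ problems. It gives a silent path $\zeta$ from $\zeta^0$ to $-\zeta^0$. Consider $(\zeta,-\zeta)$, with one fixed extra problem if $N$ is odd.

Along this path the even statistics are constant, and the paired problems contribute zero to the odd ones. The two reservoirs supply $2n+2$ distinct values of $x$, so the Jacobian of $(m_1,\dots,m_K)$ has rank $K$.

The endpoint is the base with its two halves exchanged. This permutation preserves $m$ and reverses every paired answer. Apply Appendix A.2. ∎

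### A.4 The fixed kernel

**Proof of Theorem 2.**

*Bounds on the drift.* Subtract a constant so that $\ell(\infty)=0$. An admissible loss is then $\ell=P(r)$, where $r=(1+q)/2$, $\deg P\le n$, $P(0)=0$, and $P$ is nondecreasing on the range of $r$. If $P\ne0$, then $\ell(a)=P(1)>0$. We scale to $\ell(a)=1$.

Markov's inequality gives $|P'|\le n^2$ and $|P''|\le2n^4$ on $[0,1]$. Also $F=P'(r)\,r\tanh(z/2)$, with $r\le\min(e^a,4e^{a-|z|})$ and $|r'|,|r''|\le r$. Put $F_{\max}=4n^2e^{na}$. Bernstein's inequality gives
$$|F(z)|\le F_{\max}e^{-|z|},\qquad|F'|\le3n^4e^{na}.$$
Our assumption on $N$ makes $F_{\max}$ and $3n^4e^{na}$ at most $N$.

For $z\ge a$ we have $0\le F\le4n^2e^{a-z}$. Hence $\psi(s)=e^sF(a+e^s)$ satisfies $0\le\psi(s)\le4n^2e^{-|s|}$ and $\int\psi=1$.

On the region $|\operatorname{Im}z|\le\max(1,|\operatorname{Re}z|)$,
$$|\cosh(z/2)|^2=\tfrac12(\cosh\operatorname{Re}z+\cos\operatorname{Im}z)\ge e^{|\operatorname{Re}z|}/7 .$$
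Bernstein's inequality then gives $|F(z)|\le C_a^ne^{-|\operatorname{Re}z|}$ there. So both $F$ and $\psi$ meet the hypotheses of the trapezoidal rule with $\beta=\pi/4$ and $V\le C_a^n\le N^{C_a}$. With $h=c_a/\ln N\le1$, for all real $s$,
$$\Big|h\sum_jF(s+jh)\Big|\le\frac1N,\qquad\Big|h\sum_j\psi(s+jh)-1\Big|\le\frac1N. \tag{9}$$

*The instance.* Let $w\in[1,N]$ parametrize the shared direction, with the base at $w=1$. Put $w_0=1+a+2\ln N$ and $H=\lceil6F_{\max}w_0\rceil$.

- The *queue* has $N/2$ problems, with loadings $\mu=1$ and logits $-a-jh+(w-1)$ for $0\le j<N/2$.
- The *drivers* are $N/2$ problems with logits $a+\mu w$. Their loadings are the values $\mu=e^{jh}\in[N^{-2},N]$, each used at least $H$ times.

This requires at most $C_an^2e^{na}\ln^3N$ drivers. That is at most $N/2$ once the constant in the theorem is large enough. The base is balanced and $a$-confident, and at $w=N$ all logits are at least $1$.

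*The shared force is positive.* We claim that
$$\sum_i\mu_iF(z_i)\ge1/N\qquad(1\le w\le N). \tag{10}$$

A driver with $\mu=e^{jh}$ contributes $\psi(\ln w+jh)/w$. The arguments $\ln w+jh$ cover all points of their lattice in $[-\ln N,\ln N]$. The omitted terms contribute at most $16n^2/N$ to $h\sum\psi$. By (9), the drivers contribute at least $H/(2wh)$ in total.

The queue always contributes at least $-F_{\max}/(1-e^{-h})\ge-2F_{\max}/h$. This proves (10) for $w\le w_0$.

For $w\ge w_0$, the leading queue logit is $y=w-1-a\ge2\ln N$. If all queue logits are nonnegative, so is their contribution. Otherwise the terms $F(y-jh)$ with $j\ge N/2$ are nonpositive, and the queue contributes at least
$$\sum_{j\in\mathbb Z}F(y-jh)-\sum_{j\ge1}F(y+jh)\ge-\frac1{Nh}-\frac{F_{\max}e^{-y}}h\ge-\frac2{Nh}.$$
The total is at least $(H/2-2)/(Nh)\ge1/N$, which proves (10).

*Restoring the local parameters.* Take $\lambda_i=N^4\mu_i$, $v(0)=0$, $u(0)=z^0$ and $w=1+N^4v$. Consider the box defined by $1\le w\le N$ and $\|u-z^0\|_\infty\le1/(2N^4)$.

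In this box, the change of $u$ alters the sum in (10) by at most $1/(2N)$. Undoing the scaling of the loss,
$$\dot w=N^8\sum_i\mu_iF_t(z_i)\ge\tfrac12N^7\ell_t(a),\qquad|\dot u_i|\le N\ell_t(a)\le2N^{-6}\dot w .$$
Hence $\|u-z^0\|_\infty\le2N^{-5}<1/(2N^4)$. The solution can leave the box only through $w=N$, where all logits are positive. From then on, $\dot z=\mathbf KF_t(z)\ge0$ in every coordinate, because $\mathbf K$ has positive entries. ∎

### A.5 Random bases

**Proof of Theorem 3.** Choose $Z$ so large that $\Pr[|z|>Z]<\epsilon/2$. Let $x_Z=\tanh(Z/2)$ and $J=\{x_a\le|x|\le x_Z\}$. With probability tending to one, at least $(1-\epsilon)N$ problems have $x_i\in J$. These form our set. Write $\|Q\|=\max_J|Q|$.

Every polynomial of degree at most $2n$ satisfies $|Q|\le\Gamma\|Q\|$ on $[-x_Z,x_Z]$, where $\Gamma=1$ if $a=0$. If $a>0$, write $Q=Q_0(x^2)+xQ_1(x^2)$. Bernstein's inequality on $[x_a^2,x_Z^2]$ gives
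$$\Gamma=2\Big(\frac{x_Z+x_a}{x_Z-x_a}\Big)^n .$$
This is at most $2e^{(a+\epsilon/2)n}$ for large $Z$. In both cases, we may assume that $N$ exceeds any required constant multiple of $K^4\Gamma$.

Split each component of $J$ into $4K^2$ equal cells. By Markov's inequality, $|Q|\ge\|Q\|/2$ throughout some cell. By Chernoff and union bounds, with probability tending to one, the middle third of every cell contains at least $R+2$ problems, where $R=cN/K^2$.

Fix two problems $i,j$ of our set. Call the other problems in middle thirds *helpers*. While each helper remains in its cell,
$$\sum_{l\text{ helper}}Q(x_l)^2\ge\tfrac R4\|Q\|^2. \tag{11}$$

Move $x_i$ towards $x_j$ at unit speed, which takes time at most $2$. Give helper $l$ the velocity $U(x_l)$, where $U$ is the polynomial of degree at most $2n$ satisfying
$$\sum_lU(x_l)Q(x_l)=-\dot x_i\,Q(x_i)\qquad\text{for all }Q\text{ of degree at most }2n .$$
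By (11), $U$ is unique and depends smoothly on the positions. Taking $Q=kx^{k-1}$ shows that $m_1,\dots,m_K$ are constant. Their Jacobian has full rank, again by (11).

Taking $Q=U$ gives $\frac R4\|U\|^2\le\Gamma\|U\|$. So each helper moves by at most $8\Gamma/R$. This is less than a third of a cell when $N\ge CK^4\Gamma$, and the path therefore continues until $x_i=x_j$.

Retracing it with $i$ and $j$ exchanged realizes their transposition. Transpositions generate all permutations, and Appendix A.2 completes the proof. ∎

### A.6 Stochastic gradient descent

**Proof of Theorem 4.** Let $\tilde\ell(p)$ denote $\ell_{\rm C}$ as a polynomial in $p$, and put $L=\sum_{i,y}\tilde\ell(p_{iy})$. By (5), the stochastic update direction $\hat g$ has mean $-\nabla L/N$. Constants below may depend on $N,M,K,a$ and the network.

*Initial value.* Initially every $p_{iy}$ has $q\le1$, and there $\tilde\ell\le3n^2(1+q)$. For each problem,
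$$\sum_y(1+q_{iy})=\frac{2\big(1-\sum_yp_{iy}^2\big)}{\sigma(a)(1-\sigma(a))}\le8 .$$
So $L(0)\le24n^2N$.

*Upper bounds.* Let $u_i=1-\max_yp_{iy}$. Since $\tilde\ell(p)$ is comparable to $p(1-p)$ on $[0,1]$, $L$ is comparable to $\sum_iu_i$.

The first two logit derivatives of $p_{iy}$ are $O(u_i)$. The logit score of a rollout is bounded and has second moment at most $2u_i$. Regularity therefore gives
$$|\nabla L|\le CL,\qquad\|\nabla^2L\|\le CL,\qquad|\hat g|\le C,\qquad\mathbb E|\hat g|^2\le CL .$$
For small $\eta$, it follows that $L$ grows by a factor of at most $\frac32$ along the segment of any step.

*Lower bound.* Let $L_1=\frac12\cosh(na)\le\frac12\tilde\ell(\frac12)$, and let $T$ be the first step at which $L>L_1$. No probability can equal $\frac12$ along a step that starts before $T$. So before $T$, all $p_{i,s_i}\ge\frac12+b$ for a fixed $b>0$.

Raising the logit of $s_i$ relative to the other answers moves every $p_{iy}$ away from $\frac12$. It thus decreases every term of $L$ belonging to problem $i$, and it decreases the term $y=s_i$ at rate at least $cu_i$. Choosing the largest $u_i$ and using the kernel bound gives $|\nabla L|\ge cL$.

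*Conclusion.* For small $\eta$ and $t<T$, Taylor's theorem gives
$$\mathbb E[L(t+1)\mid\theta_t]\le L(t)-c\eta L(t)^2+C\eta^2L(t)^2\le L(t)-\tfrac c2\eta L(t)^2 .$$
The process stopped at $T$ is a nonnegative supermartingale. Its maximal inequality gives
$$\Pr[T<\infty]\le L(0)/L_1\le48n^2N/\cosh(na).$$
Also $\mathbb E\sum_{t<T}L(t)^2<\infty$. So on $\{T=\infty\}$, almost surely $L\to0$, and every $p_{i,s_i}\to1$. ∎

### A.7 Conditioning

**Proof of Proposition 2.** Let $L=\sum_i\ell(z_i)$, so that $-\dot L=F^\top\mathbf KF$. We have $|F|^2\le F^\top\mathbf KF/\lambda_{\min}$ and $|\mathbf KF|^2\le\lambda_{\max}F^\top\mathbf KF$. By the Cauchy–Schwarz inequality,
$$\sum_i\Big(\frac d{dt}\ell(z_i)\Big)_+=\frac12\Big(\sum_i|F_i\dot z_i|+\dot L\Big)\le\frac{\sqrt\kappa-1}2\,(-\dot L).$$
The total upward variation of the individual losses is therefore at most $\frac12(\sqrt\kappa-1)L(0)$, and $L(0)\le N\ell(0)(\varepsilon+\gamma)$.

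Each initially confident problem that reaches the tie uses at least $\ell(0)(1-\gamma)$ of this variation. Dividing, and adding the $\varepsilon N$ remaining problems, gives the bound. ∎
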